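# The Symmetries of Belief-Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caraffa's belief-cost geometry is the Wasserstein metric multiplied by $2(e+cJ)$, where $J$ is the Fisher information and $e\ge0$ is a baseline. It is derived from the entropy by charging a uniform price per nat. We ask the converse question: do the costs determine the entropy? We answer it by computing the isometry group of the whole space of beliefs on $\mathbb R^n$, for every $n\ge1$ and every baseline. At $e=0$ the group is $\operatorname{Isom}(\mathbb H^{n+1})\times O(n)$, where only the similarities of $\mathbb R^n$ were known to act. It contains the inversion $X\mapsto X/\mathbb E|X|^2$, which exchanges a certainty with total ignorance. Up to a constant, the costs therefore single out an $n$-sphere of indistinguishable entropies. At $e>0$ the group drops to $\operatorname{Isom}(\mathbb R^n)\times O(n)$, and the entropy is an invariant. The exotic isometries of the Wasserstein line survive in neither case. As consequences we obtain a sharper cost floor and an explicit geodesic from any belief to any Dirac mass.

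## 1. Introduction

A *belief* is a probability density over the states of a system. Caraffa [5] prices the revision of a belief by two postulates: the price is a scalar weight on optimal transport, and one nat of knowledge always costs the same length. These select the Fisher information as the weight. Certainty then lies at infinite distance, and each location-scale family on the line becomes a hyperbolic plane.

This construction goes from knowledge to cost. Suppose that we are given only the cost of passing between any two beliefs. Can we tell which beliefs are the better informed, and in which direction certainty lies? Whatever can be read from the costs must be preserved by every isometry, so this is a question about the isometry group.

The results of [5] leave a gap here. Similarities of the state space are isometries at $e=0$ [5, Prop. 4.26], and on each hyperbolic leaf they fix the ideal point of infinite spread. A hyperbolic plane has further isometries, which move that point. We show that these extend to the whole infinite-dimensional space, although its leaves have different curvatures. We then determine all the isometries. This second step is the harder one. The usual approach to Wasserstein isometries begins by recognizing the Dirac masses. Here the Dirac masses are not points of the space, and even as ideal points they do not form an invariant set.

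**Plan.** Section 2 states the answer and Section 3 fixes the setting. Section 4 proves three characterizations, and Section 5 draws their consequences. Sections 6–9 cover scope, earlier work and further directions. The proofs of the structural lemmas are in Appendix A.

## 2. Proposed formulation

> **Problem.** *Find all bijections of the space of beliefs that preserve the cost-distance, and decide whether they preserve the entropy.*

Write a random vector with law $p$ as $X=m+\sigma Y$, where $\mathbb EY=0$ and $\mathbb E|Y|^2=1$. Regard $z=(m,\sigma)$ as a point of the hyperbolic half-space $\mathbb H=\mathbb H^{n+1}$, and call the law $u$ of $Y$ the *shape* of $p$. We identify $p$ with $(z,u)$. For $A\in\operatorname{Isom}(\mathbb H)$ and $R\in O(n)$, set
$$T_{A,R}(z,u)=(Az,\;R_\#u).$$
These maps form a group $\mathsf M\cong\operatorname{Isom}(\mathbb H)\times O(n)$. Those for which $A(m,\sigma)=(\phi(m),\sigma)$, with $\phi$ a Euclidean isometry, form a subgroup $\mathsf E\cong\operatorname{Isom}(\mathbb R^n)\times O(n)$.

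**Main theorem.** *For every $n\ge1$ and $c>0$, the isometry group of the belief-cost metric $2(e+cJ)\,g_{W_2}$ is*
$$\boxed{\ \mathsf M\ \text{ if } e=0,\qquad \mathsf E\ \text{ if } e>0.\ }$$

The theorem has three parts.

- **A hidden symmetry** (Theorem 4.4). At $e=0$, every element of $\mathsf M$ is an isometry.
- **Rigidity** (Theorem 4.9). There is no other isometry. Any other would make the symmetry group of a regular $(n+1)$-simplex act by entropy-preserving isometries, and these form too small a group.
- **Symmetry breaking** (Theorem 4.12). A positive baseline, however small, leaves exactly $\mathsf E$.

> **Scope.** An isometry is any distance-preserving bijection. We assume no smoothness, no compatibility with mixtures and no underlying map of the state space.

## 3. Setting

### 3.1 Beliefs and their coordinates

Let $\mathcal P_2$ be the probability measures on $\mathbb R^n$ with finite second moment, and let $W$ be the quadratic Wasserstein distance. The entropy is $H(p)=-\int p\ln p$, with $H=-\infty$ if there is no density. The Fisher information is $J(p)=4\int|\nabla\sqrt p|^2$, with $J=\infty$ unless $\sqrt p\in H^1$.

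**Definition 3.1 (beliefs).** The space of beliefs is $\mathcal B=\{p\in\mathcal P_2:H(p)>-\infty\}$. It contains the class $\mathcal R$ of [5], which consists of the positive $C^1$ densities in $\mathcal P_2$ with $J<\infty$.

**Definition 3.2 (coordinates).** A belief has mean $m(p)$, spread $\sigma(p)=(\mathbb E|X-m|^2)^{1/2}$, position $z(p)=(m,\sigma)$ and shape $u(p)$. The half-space $\mathbb H=\mathbb R^n\times(0,\infty)$ carries the metric $(|dm|^2+d\sigma^2)/\sigma^2$, with distance $d_{\mathbb H}$. We put
$$g_z=\mathcal N(m,\sigma^2I/n),\qquad D(p)=\mathrm{KL}(p\,\|\,g_{z(p)}),\qquad J_0(p)=\sigma(p)^2J(p).$$

Both $D$ and $J_0$ depend only on the shape. With $h_n=H(g_{(0,1)})$,
$$H=n\ln\sigma-D+h_n. \tag{3.1}$$
We write $P_tp=p*\mathcal N(0,tI)$ for the heat flow and $G_t(p)=H(P_tp)-H(p)$ for its entropy gain.

### 3.2 The cost

A constant factor does not affect isometries, so we divide the metric by $2c$ and put $\varepsilon=e/c$. For a $W$-absolutely continuous curve $\gamma$ with metric speed $|\dot\gamma|$, define
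$$\ell_\varepsilon(\gamma)=\int\sqrt{\varepsilon+J(\gamma_t)}\;|\dot\gamma_t|\,dt\qquad(\infty\cdot0=0).$$
The cost-distance $d_\varepsilon(p,q)$ is the infimum of $\ell_\varepsilon$ over curves from $p$ to $q$.

By Lemma 4.2 below, $\mathcal B$ is the completion of $\mathcal R$. The group $\mathsf M$ preserves $\mathcal R$. Hence the main theorem for $\mathcal B$ implies the same statement for $\mathcal R$, and we work on $\mathcal B$.

## 4. Characterizations

### 4.1 Borrowed tools

Norms and inner products of vector fields along a curve $\gamma$ are taken in $L^2(\gamma_t)$.

**B1 (transport)** [1, Ch. 7 and Thm. 8.3.1]. The space $(\mathcal P_2,W)$ is complete and geodesic. Every absolutely continuous curve solves $\partial_t\gamma+\operatorname{div}(\gamma v)=0$ for a field with $\|v_t\|=|\dot\gamma_t|$ a.e. Conversely, a narrowly continuous solution in $\mathcal P_2$ with $\int\|v_t\|\,dt<\infty$ is absolutely continuous, and $|\dot\gamma_t|\le\|v_t\|$ a.e.

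**B2 (entropy along curves)** [1, Cor. 2.4.10, §10.1.2, §10.4]. The functional $J$ is narrowly lower semicontinuous. A curve of finite cost that meets $\mathcal B$ stays in $\mathcal B$. Along it, $H$ is absolutely continuous and $|\dot H|\le\sqrt J\,|\dot\gamma|$ a.e. For any velocity field as in B1, $\dot H=-\langle\nabla\ln\gamma_t,v_t\rangle$ at almost every time with $J(\gamma_t)<\infty$.

**B3 (heat flow)** [3, 21]. Convolution with a probability measure increases neither $W$ nor $J$. In particular $J(P_tp)\le n/t$. For $p\in\mathcal B$, de Bruijn's identity reads $G_t(p)=\frac12\int_0^tJ(P_sp)\,ds$.

**B4 (Gaussian inequalities).** Stam's inequality [21] reads $\sqrt{J_0}\ge n\exp(D/n)$. Talagrand's inequality [23] reads $W(p,\mathcal N(m,tI))^2\le2t\,\mathrm{KL}(p\,\|\,\mathcal N(m,tI))$.

**B5 (Wasserstein isometries)** [15, Thms. 1.1, 1.2 and Prop. 5.4]. For $n\ge2$, the isometry group of $(\mathcal P_2,W)$ is $\mathsf E$, extended by continuity. For $n=1$, every isometry is $T\circ\Theta_t$, where $T\in\mathsf E$ and $(\Theta_t)$ is a one-parameter group, the *exotic flow*. For every $p$, $\Theta_tp\to\delta_{m(p)}$ narrowly as $t\to+\infty$.

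**B6 (symmetric groups)** [20]. For $k\ge3$, the group $\mathfrak S_k$ has a unique minimal normal subgroup. It has no faithful real representation of dimension less than $k-1$.

### 4.2 What holds for every baseline

The next three lemmas hold for all $\varepsilon\ge0$ and are proved in Appendix A.

**Lemma 4.1 (basic bounds).** *Let $p,q\in\mathcal B$ and $t>0$.*

(a) *$|H(p)-H(q)|\le d_\varepsilon(p,q)$ and $\sqrt\varepsilon\,W(p,q)\le d_\varepsilon(p,q)$.*

(b) *$d_\varepsilon(p,P_tp)\le G_t(p)+\sqrt{\varepsilon nt}$ and $G_t(p)\le tJ(p)/2$.*

(c) *$d_\varepsilon(P_tp,P_tq)\le\min\{d_\varepsilon(p,q),\ \sqrt{\varepsilon+n/t}\;W(p,q)\}$.*

(d) *$W(p,q)$ is the infimum of the $W$-lengths of finite-cost curves from $p$ to $q$.*

**Lemma 4.2 (metric speed).** *$(\mathcal B,d_\varepsilon)$ is a complete metric space in which $\mathcal R$ is dense. A curve in $\mathcal B$ is $d_\varepsilon$-absolutely continuous if and only if it is $W$-absolutely continuous with finite cost. Its $d_\varepsilon$-speed is then $\sqrt{\varepsilon+J}\,|\dot\gamma|$ a.e.*

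**Lemma 4.3 (the mean suffices).** *If an isometry $\Phi$ of $(\mathcal B,d_\varepsilon)$ satisfies $|m(\Phi p)-m(\Phi q)|=|m(p)-m(q)|$ for all $p,q$, then $\Phi\in\mathsf E$.*

### 4.3 Characterization I: the Möbius symmetry

**Theorem 4.4 (hidden symmetry).** *Every element of $\mathsf M$ is an isometry of $(\mathcal B,d_0)$. Every element of $\mathsf E$ is an isometry of $(\mathcal B,d_\varepsilon)$ for all $\varepsilon\ge0$.*

*Proof.* If $Y,Y'$ are centred with unit second moment, then $\mathbb E|\sigma Y-\sigma'Y'|^2=(\sigma-\sigma')^2+\sigma\sigma'\,\mathbb E|Y-Y'|^2$. Minimizing over couplings gives the cone formula of [22]:
$$W(p,p')^2=|m-m'|^2+(\sigma-\sigma')^2+\sigma\sigma'\,W(u,u')^2. \tag{4.1}$$
So a curve $\gamma=(z,u)$ in $\mathcal B$ is absolutely continuous exactly when $z$ and $u$ are. In that case $|\dot\gamma|^2=\sigma^2(|\dot z|^2+|\dot u|^2)$, where $|\dot z|$ is the hyperbolic speed and $|\dot u|$ the $W$-speed. Since $J=J_0(u)/\sigma^2$,
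$$\ell_0(\gamma)=\int\sqrt{J_0(u_t)}\,\sqrt{|\dot z_t|^2+|\dot u_t|^2}\;dt. \tag{4.2}$$
This is invariant under $T_{A,R}$. Elements of $\mathsf E$ preserve $W$ and $J$ separately, so they preserve every $\ell_\varepsilon$. ∎

Take for $A$ the inversion in the unit sphere centred at $(x,0)$. Since $|m-x|^2+\sigma^2=\mathbb E|X-x|^2$, the isometry $T_{A,I}$ is
$$\iota_x:\ \operatorname{law}(X)\longmapsto\operatorname{law}\Big(x+\frac{X-x}{\mathbb E|X-x|^2}\Big). \tag{4.3}$$
It sends the Gaussians $g_{(x,\sigma)}$ collapsing to $\delta_x$ to the Gaussians $g_{(x,1/\sigma)}$ of unbounded spread.

The symmetry gives the estimates on which rigidity rests.

**Lemma 4.5 (distance to the Gaussians).** *Let $p,q\in\mathcal B$.*

(a) *$d_0(p,q)\ge n\,d_{\mathbb H}(z(p),z(q))+|D(p)-D(q)|$. Moreover $d_0(g_z,g_w)=n\,d_{\mathbb H}(z,w)$.*

(b) *$d_0(p,g_{z(p)})\le D(p)+C_n$, where $C_n$ depends only on $n$. This distance tends to $0$ as $D(p)\to0$.*

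(c) *If $w_k\in\mathbb H$ converges to the ideal point $\infty$, then*
$$d_0(p,g_{w_k})-d_0(q,g_{w_k})\longrightarrow H(q)-H(p).$$

*Proof.* (a) Let $r=d_{\mathbb H}(z(p),z(q))$. By Theorem 4.4 we may move the two positions to $(0,1)$ and $(0,\exp(\pm r))$, with either sign. Lemma 4.1(a) and (3.1) give $d_0(p,q)\ge|\pm nr+D(p)-D(q)|$. Choose the better sign. For Gaussians $J_0=n^2$, so (4.2) gives the reverse inequality.

(b) We may assume $z(p)=(0,1)$, and we put $g=g_{(0,1)}$. Since $H(P_tp)\le H(P_tg)$, we have $G_t(p)\le D(p)+G_t(g)$, and $G_t(g)=\frac n2\ln(1+nt)$. Passing through $P_tp$ and $P_tg$, Lemma 4.1 gives
$$d_0(p,g)\le D(p)+n\ln(1+nt)+\sqrt{n/t}\;W(p,g).$$
The independent coupling gives $W(p,g)^2\le2$, so $t=1$ proves the first claim. By B4, $W(p,g)^2\le2D(p)/n$, so $t=\sqrt{D(p)}$ proves the second.

(c) The maps $T_{A,I}$ with $Az(p)=z(p)$ fix $p$. Hence $d_0(p,g_w)$ depends on $w$ only through $r=d_{\mathbb H}(z(p),w)$, and we may compute it at $w=z(P_tp)$ for the appropriate $t$. There $G_t(p)=nr+D(p)-D(P_tp)$. By (a) and Lemma 4.1(b),
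$$0\le d_0(p,g_w)-nr-D(p)\le d_0(P_tp,g_{z(P_tp)}).$$
Since $H(P_tp)\ge H(\mathcal N(0,tI))$, we have $D(P_tp)\le\frac n2\ln\big(1+\frac{\sigma(p)^2}{nt}\big)\to0$. By (b), the right side above tends to $0$ as $r\to\infty$. In the half-space,
$$d_{\mathbb H}(z(p),w_k)-d_{\mathbb H}(z(q),w_k)\to\ln\frac{\sigma(q)}{\sigma(p)}.$$
Now apply (3.1). ∎

### 4.4 Characterization II: rigidity at zero baseline

We first classify the isometries that preserve $H$. By B3, $t\mapsto H(P_tp)$ is continuous and strictly increasing, and it is unbounded. For large $s$, let $p^{[s]}$ be the point on the heat flow of $p$ with entropy $n\ln s+h_n$.

**Lemma 4.6 (the mean, read from the heat flow).** *For $p,q\in\mathcal B$,*
$$\lim_{s\to\infty}s\;d_0(p^{[s]},q^{[s]})=n\,|m(p)-m(q)|.$$

*Proof.* Let $m=m(p)$. We first check that $W(P_tp,P_t\delta_m)\to0$ (see [8] for sharp rates). Since $P_t$ contracts $W$, it suffices to treat a bounded $X$, and we may take $m=0$. With $X'$ an independent copy, a Gaussian integral gives
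$$\mathrm{KL}(P_tp\,\|\,P_t\delta_0)\le\chi^2(P_tp\,\|\,P_t\delta_0)=\mathbb E\exp(\langle X,X'\rangle/t)-1=O(t^{-2}).$$
Talagrand's inequality then gives the claim.

Write $P_t=P_{t/2}P_{t/2}$. By Lemma 4.1(c), $d_0(P_tp,P_t\delta_m)=o(t^{-1/2})$. Choose $t$ with $P_tp=p^{[s]}$. Since $P_t\delta_m=g_{(m,\sqrt{nt})}$,
$$d_0(P_t\delta_m,g_{(m,s)})=n\,\big|\ln(\sqrt{nt}/s)\big|=|H(P_t\delta_m)-H(P_tp)|=o(t^{-1/2}).$$
Thus $s\sim\sqrt{nt}$ and $d_0(p^{[s]},g_{(m(p),s)})=o(1/s)$. The same holds for $q$. Finally $s\,d_{\mathbb H}((m,s),(m',s))\to|m-m'|$. ∎

**Proposition 4.7.** *An isometry $\Phi$ of $(\mathcal B,d_0)$ with $H\circ\Phi=H$ belongs to $\mathsf E$.*

*Proof.* By Lemma 4.1(a,b), the heat flow of $p$, parametrized by its entropy gain, is a unit-speed geodesic. Its image $\gamma$ under $\Phi$ has unit speed and satisfies $H(\gamma_r)=H(\gamma_0)+r$. Let $v$ be its velocity field from B1. By B2 and Lemma 4.2, for almost every $r$,
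$$1=-\langle\nabla\ln\gamma_r,v_r\rangle\le\sqrt{J(\gamma_r)}\,\|v_r\|=1.$$
Equality in the Cauchy–Schwarz inequality forces $v_r=-\nabla\ln\gamma_r/J(\gamma_r)$. Hence $\partial_r\gamma=J(\gamma_r)^{-1}\Delta\gamma$, and the coefficient $J^{-1}\le\sigma^2/n^2$ is locally bounded. Taking Fourier transforms shows that $\gamma$ is a time change of the heat flow of $\Phi p$.

So $\Phi(p^{[s]})=(\Phi p)^{[s]}$. By Lemma 4.6, $\Phi$ preserves distances between means, and Lemma 4.3 applies. ∎

A general isometry sends a heat flow to some geodesic ray. The next statement describes how an arbitrary ray behaves.

**Proposition 4.8 (dichotomy for rays).** *Let $\gamma_s=(z_s,u_s)$, $s\ge0$, satisfy $d_0(\gamma_s,\gamma_t)=|s-t|$. Then one of the following holds.*

(i) *$d_{\mathbb H}(z_0,z_s)\to\infty$ and $d_0(\gamma_s,g_{z_s})\to0$.*

(ii) *There are $z_\infty\in\mathbb H$ and $s_k\to\infty$ such that $d_0(T_{A,I}\gamma_{s_k},\gamma_{s_k})\to0$ for every $A\in\operatorname{Isom}(\mathbb H)$ fixing $z_\infty$.*

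*Proof.* Put $D_s=D(\gamma_s)$. By Lemma 4.5(a), $z_s$ and $D_s$ are Lipschitz, and $n|\dot z|+|\dot D|\le1$ a.e. Passing through $g_{z_0}$ and $g_{z_s}$, Lemma 4.5(b) gives
$$s\le n\,d_{\mathbb H}(z_0,z_s)+D_s+D_0+2C_n. \tag{4.4}$$
It follows that
$$\int_0^\infty\big(1-n|\dot z|-\dot D\big)\,ds\le2D_0+2C_n. \tag{4.5}$$
The integrand is at least $|\dot D|-\dot D$. So the negative part of $\dot D$ is integrable, and $D_s$ has a limit $D_\infty\in[0,\infty]$.

By Lemma 4.2 and (4.2), almost everywhere $J_0(u_s)<\infty$ and $J_0\,(|\dot z|^2+|\dot u|^2)=1$. Stam's inequality therefore gives
$$n|\dot z|\le\exp(-D_s/n). \tag{4.6}$$

*Suppose $D_\infty<\infty$.* Then (4.4) gives $d_{\mathbb H}(z_0,z_s)\to\infty$. By (4.5) and (4.6), $1-\exp(-D_s/n)$ is integrable, so $D_\infty=0$. Lemma 4.5(b) yields (i).

*Suppose $D_\infty=\infty$.* By (4.6), $\int_0^s|\dot z|=o(s)$. By (4.5), $D_s\ge s/2$ for large $s$. Using (4.6) again,
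$$\tau(s):=\int_s^\infty|\dot z|\le2\exp\Big(-\frac s{2n}\Big)\quad\text{for large }s. \tag{4.7}$$
In particular $z_s$ converges to some $z_\infty\in\mathbb H$, and (4.5) shows that $1-\dot D$ is integrable.

Put $a=\sqrt{J_0}\,|\dot z|$. Since $D_s=h_n-H(u_s)$, B2 applied to the curve $u$ gives $|\dot D|\le\sqrt{J_0}\,|\dot u|=\sqrt{1-a^2}$. Thus $a^2\le2(1-\dot D)$, and $a\in L^2(0,\infty)$.

We claim that $\sqrt{J_0(u_{s_k})}\,\tau(s_k)\to0$ along some sequence $s_k\to\infty$ on which $J_0$ is finite. If not, there is $\eta>0$ with $\sqrt{J_0}\,\tau\ge\eta$ for almost all large $s$. Then $\tau>0$ and
$$-(\ln\tau)'=\frac{a}{\sqrt{J_0}\,\tau}\le\frac a\eta .$$
By the Cauchy–Schwarz inequality, $\ln(1/\tau(s))=O(\sqrt s)$. This contradicts (4.7).

If $A$ fixes $z_\infty$, then $d_{\mathbb H}(z_s,Az_s)\le2\tau(s)$. Moving the position while keeping the shape fixed gives $d_0(\gamma_s,T_{A,I}\gamma_s)\le2\sqrt{J_0(u_s)}\,\tau(s)$. This proves (ii). ∎

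**Theorem 4.9 (rigidity).** *The isometry group of $(\mathcal B,d_0)$ is $\mathsf M$.*

*Proof.* Let $\Phi$ be an isometry. Put $\gamma_s=\Phi(g_{(0,\exp(s/n))})$ and $F=H\circ\Phi^{-1}$. By Lemma 4.5, $\gamma$ is a unit-speed ray, and for all $p,q$,
$$F(q)-F(p)=\lim_{s\to\infty}\big[d_0(p,\gamma_s)-d_0(q,\gamma_s)\big]. \tag{4.8}$$

Suppose that $\gamma$ satisfies (ii) of Proposition 4.8. Let $T=T_{A,I}$, with $A$ fixing $z_\infty$. Then $d_0(Tp,\gamma_{s_k})-d_0(p,\gamma_{s_k})\to0$ for every $p$. By (4.8), $F\circ T-F$ is constant. If $A$ has finite order, the constant is zero.

The stabilizer of $z_\infty$ is isomorphic to $O(n+1)$. It contains the symmetry group $\mathfrak S_{n+2}$ of a regular simplex in $\mathbb R^{n+1}$. For $A$ in this subgroup, $\Phi^{-1}T_{A,I}\Phi$ preserves $H$, so it lies in $\mathsf E$ by Proposition 4.7. A finite group of Euclidean isometries has a fixed point. We thus obtain an injective homomorphism
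$$\mathfrak S_{n+2}\longrightarrow O(n)\times O(n).$$
The kernels of its two components intersect trivially. Since $\mathfrak S_{n+2}$ has a unique minimal normal subgroup, one kernel is trivial. This gives a faithful representation of dimension $n$, contrary to B6.

So $\gamma$ satisfies (i), and some sequence $z_{s_k}$ converges to an ideal point of $\mathbb H$. After composing $\Phi$ with an element of $\mathsf M$, we may assume that this point is $\infty$. By (i), we may replace $\gamma_{s_k}$ by $g_{z_{s_k}}$ in (4.8). Lemma 4.5(c) then shows that $F-H$ is constant. Composing with a dilation makes the constant zero, and Proposition 4.7 concludes. ∎

### 4.5 Characterization III: the baseline breaks the symmetry

The dilation $x\mapsto\sqrt\varepsilon\,x$ carries $d_\varepsilon$ to $d_1$ and normalizes $\mathsf E$. So we take $\varepsilon=1$ and write $d=d_1$.

We again recover the mean from the costs. Broad Gaussians are now surrounded by nearly Euclidean circles. The first lemma shows that an isometry cannot move such a circle close to certainty.

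**Lemma 4.10 (circles stay away from certainty).** *There are $M,\rho>0$, depending only on $n$, with the following property. Let $\varphi$ map a Euclidean circle of radius $\rho$ into $\mathcal B$, with*
$$|x-y|\le d(\varphi x,\varphi y)\le1.01\,|x-y|.$$
*Then $G_1(\varphi x)<M$ for some $x$.*

*Proof.* Choose $M$ with $7\sqrt{(n+1)/(2M)}\le0.01$, and then $\rho$ with $2M+2\sqrt n\le0.08\rho$. Identify the circle with its image, and suppose that $G_1\ge M$ on it.

Let $\Gamma$ be a closed arc or the whole circle. By B3 and Lemma 4.1(a,c), $G_t(x)$ is jointly continuous in $(t,x)$, with $G_0=0$. So there are $t\in(0,1]$ and $x_\Gamma\in\Gamma$ such that $\min_\Gamma G_t=G_t(x_\Gamma)=M$.

On $\Gamma$ we have $J\ge2M/t$, by Lemma 4.1(b). The $d$-length of $\Gamma$ is at most $7\rho$, so its $W$-length is at most $7\rho\sqrt{t/(2M)}$. By Lemma 4.1(c), $d(P_tx,P_tx_\Gamma)\le0.01\rho$ for $x\in\Gamma$. As $H$ is $1$-Lipschitz,
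$$G_t(x)\le M+0.01\rho+H(x_\Gamma)-H(x).$$
Passing through $P_tx$ and $P_tx_\Gamma$ and using Lemma 4.1(b), we get
$$d(x,x_\Gamma)\le H(x_\Gamma)-H(x)+0.1\rho\qquad(x\in\Gamma). \tag{4.9}$$

Let $x_0$ be the point obtained for the whole circle. Now take for $\Gamma$ the half-circle centred at the antipode of $x_0$, with endpoints $x_1,x_2$. By (4.9) for the whole circle, $H(x_\Gamma)\le H(x_0)-\sqrt2\rho+0.1\rho$. By the Lipschitz bound, $H(x_i)\ge H(x_0)-1.01\sqrt2\rho$. So (4.9) for $\Gamma$ gives $d(x_i,x_\Gamma)\le0.22\rho$ for $i=1,2$. This contradicts $d(x_1,x_2)\ge2\rho$. ∎

For a unit vector $\omega$, put $F_\omega(p)=H(p)+\langle m(p),\omega\rangle$. Fix the base point $p_*=g_{(0,1)}$.

**Lemma 4.11 (cost to a distant belief).** *Suppose that $L_k\to\infty$, that $d(p_*,q_k)\le L_k+o(L_k)$, and that $m(q_k)/L_k\to\omega$ with $|\omega|=1$. Then for all $p,p'\in\mathcal B$,*
$$d(p,q_k)-d(p',q_k)\longrightarrow F_\omega(p')-F_\omega(p).$$

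*Proof.* Put $\mathcal X(p,q)=d(p,q)-F_\omega(q)+F_\omega(p)$. This satisfies the triangle inequality. We must show that $\mathcal X(p,q_k)-\mathcal X(p',q_k)\to0$, and we may assume $p\ne p'$.

*Step 1: $\mathcal X$ is a control cost.* Let $\mathcal L=\Delta-\omega\cdot\nabla$. A *drive* of duration $T>0$ is a narrowly continuous curve $\gamma:[0,T]\to\mathcal B$ together with a field $\beta$, such that
$$\partial_t\gamma+\operatorname{div}(\gamma\beta)=\mathcal L\gamma,\qquad\int_0^T\big(J(\gamma_t)+\|\beta_t\|^2\big)\,dt<\infty.$$
Its *effort* is $\mathcal E=\frac12\int_0^T\|\beta_t\|^2dt$. The field $v=\beta+\omega-\nabla\ln\gamma$ is a velocity field for $\gamma$. Using B2, $\dot m=\int v\,d\gamma$ and $\int\nabla\gamma=0$, we find
$$\mathcal E=\frac12\int_0^T\big(\|v_t\|^2+1+J(\gamma_t)\big)dt-F_\omega(\gamma_T)+F_\omega(\gamma_0).$$
The first term is at least $\ell_1(\gamma)$, so $\mathcal E\ge\mathcal X(\gamma_0,\gamma_T)$.

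Conversely, parametrize a nonconstant curve of finite cost by its $d$-arclength $s$, and set $dt=ds/(1+J)$. This density is positive a.e., so the change of time is admissible. The field from B1 then has $\|v\|=\sqrt{1+J}$, and it defines a drive whose first term equals $\ell_1(\gamma)$. Thus, for $p\ne q$, $\mathcal X(p,q)$ is the infimum of the efforts of drives from $p$ to $q$. In particular $\mathcal X\ge0$.

*Step 2: smoothing a drive.* Let $S_a$ be convolution with $\mathcal N(a\omega,2aI)$, the semigroup generated by $\mathcal L$. Take a drive from $p$ to $q$, and $a,b\ge0$ with $\lambda:=1+(b-a)/T>0$. Put $\theta(t)=a+(b-a)t/T$, and define
$$\eta_t=S_{\theta(t)}\gamma_t,\qquad\eta_t\tilde\beta_t=S_{\theta(t)}(\gamma_t\beta_t).$$
Taking Fourier transforms shows that $\partial_t\eta+\operatorname{div}(\eta\tilde\beta)=\lambda\mathcal L\eta$. Jensen's inequality gives $\|\tilde\beta_t\|_{L^2(\eta_t)}\le\|\beta_t\|_{L^2(\gamma_t)}$, and B3 gives $J(\eta_t)\le J(\gamma_t)$. In the time variable $\lambda t$, this is a drive with field $\tilde\beta/\lambda$. Hence
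$$\mathcal X(S_ap,S_bq)\le\frac{T}{T+b-a}\,\mathcal E. \tag{4.10}$$

*Step 3: the limit.* Apply $\mathcal X\ge0$, with $-\omega$ in place of $\omega$, to the pair $(q_k,p)$. This gives $-H(q_k)\le o(L_k)$, and therefore $\mathcal X(p,q_k)=o(L_k)$.

Choose drives from $p$ to $q_k$ with efforts $\mathcal E_k=\mathcal X(p,q_k)+o(1)$ and durations $T_k$. Since $|\dot m|\le1+\|\beta\|$, we have $|m(q_k)-m(p)|\le\frac32T_k+\mathcal E_k$. So $T_k\ge L_k/2$ for large $k$, and $\mathcal E_k/T_k\to0$. For fixed $a$ and $b=0$, (4.10) gives $\mathcal X(S_ap,q_k)\le\mathcal X(p,q_k)+o(1)$. Hence
$$\limsup_k\big[\mathcal X(p',q_k)-\mathcal X(p,q_k)\big]\le\mathcal X(p',S_ap).$$
By (4.10) for one fixed drive from $p'$ to $p$, the right side tends to $0$ as $a\to\infty$. Exchanging $p$ and $p'$ finishes the proof. ∎

**Theorem 4.12 (symmetry breaking).** *For $\varepsilon>0$, the isometry group of $(\mathcal B,d_\varepsilon)$ is $\mathsf E$.*

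*Proof.* Let $\Phi$ be an isometry of $d$, and fix a unit vector $\omega$. Put $a_k^\pm=g_{(\pm k\omega,\sqrt k)}$ and $q_k^\pm=\Phi a_k^\pm$.

On Gaussians, $W(g_z,g_w)=|z-w|$ and $J=n^2/\sigma^2$. Moving first vertically and then horizontally gives $d(p_*,a_k^\pm)\le k+o(k)$, and hence $d(p_*,q_k^\pm)\le k+o(k)$. Also $d(q_k^+,q_k^-)=d(a_k^+,a_k^-)\ge2k$.

For large $k$, we have $|z-w|\le d(g_z,g_w)\le1.01|z-w|$ on the Euclidean ball of radius $\rho$ around $z(a_k^\pm)$. Apply Lemma 4.10 to the image under $\Phi$ of a great circle of this ball. We get beliefs $y_k^\pm$ within cost $1.01\rho$ of $q_k^\pm$, with $G_1(y_k^\pm)<M$. By B3, $G_k(y_k^\pm)\le M+\frac n2\ln k$. Lemma 4.1(b,c) with $t=k$ gives
$$2k-O(1)\le d(y_k^+,y_k^-)\le o(k)+\sqrt{1+n/k}\;W(y_k^+,y_k^-).$$
Since $W\le d$, it follows that
$$W(q_k^+,q_k^-)\ge2k-o(k),\qquad|m(q_k^\pm)|\le W(q_k^\pm,\delta_0)\le k+o(k).$$
The independent coupling gives
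$$W(q_k^+,q_k^-)^2\le W(q_k^+,\delta_0)^2+W(q_k^-,\delta_0)^2-2\langle m(q_k^+),m(q_k^-)\rangle .$$
So $\langle m(q_k^+),m(q_k^-)\rangle\le-k^2+o(k^2)$. Along a subsequence, therefore, $m(q_k^\pm)/k\to\pm\omega'$ for a unit vector $\omega'$.

Apply Lemma 4.11 to $a_k^\pm$ and to $q_k^\pm$. As $\Phi$ is an isometry, $F_{\pm\omega'}\circ\Phi-F_{\pm\omega}$ is constant for each sign. Subtracting the two identities removes the entropy:
$$\langle m(\Phi p)-m(\Phi q),\omega'\rangle=\langle m(p)-m(q),\omega\rangle .$$
Since $\omega$ was arbitrary, $|m(\Phi p)-m(\Phi q)|\ge|m(p)-m(q)|$. The same holds for $\Phi^{-1}$, so equality holds, and Lemma 4.3 gives $\Phi\in\mathsf E$. The converse inclusion is in Theorem 4.4. ∎

## 5. Consequences: what the costs determine

Put $H_\infty=H$ and, for $x\in\mathbb R^n$,
$$H_x(p)=H(\iota_xp)=H(p)-n\ln\mathbb E_p|X-x|^2.$$

**Corollary 5.1 (a sphere of entropies).** *At $e=0$, the images of $H$ under isometries are exactly the functions $H_\xi+\mathrm{const}$, with $\xi\in\mathbb R^n\cup\{\infty\}$. Each has $d_0$-slope $1$ at every belief. A function on $\mathcal B$ is invariant under all isometries if and only if it depends only on the shape, up to $O(n)$. At $e>0$, every isometry preserves $H$, $J$ and $\sigma$.*

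*Proof.* An isometry of $\mathbb H$ is a similarity, or a unit inversion centred on $\mathbb R^n$ followed by a similarity. Similarities shift $H$ by a constant, and every constant occurs. The slope of $H$ is $1$ by Lemma 4.1(a,b), and isometries preserve slopes. The rest follows from Theorems 4.9 and 4.12. ∎

So every $H_\xi$ is uniformly priced by the same metric. At $e=0$ the costs determine the non-Gaussianity $D$, and also $J_0$, which fixes the leaf curvatures in [5]. They cannot tell which of two Gaussians $g_z,g_w$ is sharper.

**Corollary 5.2 (a sharper cost floor).** *In the units of [5], at every baseline, revising $p$ into $q$ costs at least*
$$\sqrt{2c}\,\Big(n\,d_{\mathbb H}(z(p),z(q))+|D(p)-D(q)|\Big).$$

This is Lemma 4.5(a), since $d_\varepsilon\ge d_0$. By (3.1) it is at least the floor $\sqrt{2c}\,|H(p)-H(q)|$ of [5, Cor. 5.3]. It is also positive on translations, where that floor vanishes.

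**Corollary 5.3 (a geodesic to each Dirac mass).** *Let $X$ have law $p\in\mathcal B$, let $x\in\mathbb R^n$, and put $\theta=\mathbb E|X-x|^2/n$. Let $Z$ be a standard Gaussian vector independent of $X$. As $\lambda$ decreases from $1$ to $0$, the beliefs*
$$q_\lambda=\operatorname{law}\Big(x+\lambda(X-x)+\sqrt{\theta\lambda(1-\lambda)}\;Z\Big)$$
*trace a $d_0$-geodesic ray from $p$ toward $\delta_x$. Moreover $d_0(p,q_\lambda)=H(q_\lambda)-H(p)+n\ln(1/\lambda)$.*

*Proof.* The inversion in the sphere of radius $\sqrt{n\theta}$ centred at $(x,0)$ fixes $p$. It sends $P_tp$ to $q_\lambda$ with $\lambda=\theta/(\theta+t)$, and $H(q_\lambda)=H(P_tp)+n\ln\lambda$. The heat flow is a geodesic with $d_0(p,P_tp)=G_t(p)$. ∎

The $q_\lambda$ are the marginals of a Brownian bridge from $X$ to $x$. Thus one isometry turns forgetting by diffusion into learning the state $x$.

**Corollary 5.4 (mean and spread along geodesics).** *Along any minimizing $d_0$-geodesic, $(m,\sigma)$ moves monotonically along a hyperbolic segment, however the shape changes.*

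*Proof.* Suppose that $z_t$ has length $L$ greater than the distance $r$ between its endpoints. Replace it by the hyperbolic segment, run at speed $(r/L)|\dot z_t|$, and keep $u_t$. This strictly lowers (4.2). ∎

## 6. Discussion: scope and limits

**What remains open.** We use surjectivity in Lemma 4.3 and in Theorems 4.9 and 4.12. We do not know whether every distance-preserving map of $\mathcal B$ into itself is onto.

**What is not claimed.**

- The new isometries do not come from maps of the state space. Each acts on a given belief by a similarity that depends on that belief.
- Möbius symmetry does not select the Fisher information. The proof of Theorem 4.4 applies to any weight $U_0(u)/\sigma^2$ with $U_0$ invariant under $O(n)$. The rigidity proofs do use the link between $J$ and $H$.
- We do not claim that Bayes updating follows the rays of Corollary 5.3, and we do not address the conjectures C1–C6 of [5].

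## 7. Related work

**Belief-cost.** The metric, the entropy floor, the hyperbolic leaves and the similarity invariance are due to Caraffa [5]. To our knowledge, no other isometry of this space had been exhibited, and no classification was known.

**Wasserstein isometries.** The closest result is Kloeckner's [15]. It supplies the rotations about the mean and the last step of Lemma 4.3. Later work treats Hilbert spaces [12], products and suspensions [7], Riemannian manifolds [16] and general geodesic base spaces [24]. All of these concern unweighted Wasserstein distances. The maps in $\mathsf M$ need not preserve $W$, even up to scale.

**Cones and Möbius groups.** Formula (4.1) is due to Takatsu and Yokota [22]; see also Carlen and Gangbo [6]. Möbius actions on single location-scale families are classical, notably for the Cauchy family [17]. Montgomery [19] exploits the scale invariance of a zero-energy Jacobi metric with a potential of degree $-2$, a finite-dimensional analogue of (4.2). The change of time in Corollary 5.3 is Doob's passage from Brownian motion to the bridge [10].

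**Schrödinger bridges.** Step 1 of Lemma 4.11 is the standard passage between the fluid and control forms of the Schrödinger problem [9, 13, 14]. The time-dependent smoothing of Step 2 follows an idea used in [2, 18].

**Metric geometry.** The limits in Lemmas 4.5(c) and 4.11 are horofunctions in the sense of [4]. For inversions and the hyperbolic half-space, see [11].

## 8. Perspectives

The space of beliefs at $e=0$ carries the same Möbius group as a Euclidean sphere. Liouville's theorem therefore suggests a local question: does every isometry between connected open subsets of $(\mathcal B,d_0)$ extend to an element of $\mathsf M$? Our proofs use rays of infinite length and do not decide this. One may also ask which state spaces other than $\mathbb R^n$ admit an isometry exchanging certainty with ignorance. Metric cones are the natural candidates, in view of [22].

## 9. Conclusion

The isometry group of belief-cost is $\operatorname{Isom}(\mathbb H^{n+1})\times O(n)$ at zero baseline, and $\operatorname{Isom}(\mathbb R^n)\times O(n)$ otherwise. Under exactly uniform pricing, the costs determine the entropy up to a constant and the choice of a point on an $n$-sphere. Any positive baseline removes both ambiguities.

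## Appendix A. Proofs of the structural results

*Proof of Lemma 4.1.* Part (a) follows from B2 and from $\sqrt{\varepsilon+J}\ge\sqrt\varepsilon$.

(b) The heat flow has velocity field $-\frac12\nabla\ln P_sp$. Its speed is therefore at most $\frac12\sqrt{J(P_sp)}\le\frac12\sqrt{n/s}$, and its $W$-length on $[0,t]$ is at most $\sqrt{nt}$. Now use $\sqrt{\varepsilon+J}\le\sqrt\varepsilon+\sqrt J$ and B3.

(c) Apply $P_t$ to any curve from $p$ to $q$ for the first bound, and to a $W$-geodesic for the second. Then use B3.

(d) Follow the heat flow from $p$ to $P_tp$, then the smoothed $W$-geodesic to $P_tq$, then the reversed heat flow to $q$. This curve has finite cost and $W$-length at most $W(p,q)+2\sqrt{nt}$. Let $t\to0$. ∎

*Proof of Lemma 4.2.* By Lemma 4.1, $d_\varepsilon$ is finite, and $P_tp\in\mathcal R$ converges to $p$ as $t\to0$.

By (4.1), $\sigma$ is $1$-Lipschitz for $W$. By B4, $\sqrt J\ge n/\sigma$. So a curve from $p$ with $W$-length $L$ satisfies
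$$\ell_\varepsilon\ge n\ln\big(1+L/\sigma(p)\big). \tag{A.1}$$
Hence $W(p,q)\le\sigma(p)\big(\exp(d_\varepsilon(p,q)/n)-1\big)$. It follows that $d_\varepsilon$ separates points, and that the identity map to $(\mathcal B,W)$ is Lipschitz on $d_\varepsilon$-bounded sets.

Given a Cauchy sequence, join the terms of a subsequence by curves with summable costs. By (A.1), the concatenation has finite $W$-length, so it extends to an endpoint in $\mathcal P_2$. By B2 this endpoint lies in $\mathcal B$. The costs of the tails tend to zero, so it is the $d_\varepsilon$-limit.

A curve of finite cost is $d_\varepsilon$-absolutely continuous, with speed at most $\sqrt{\varepsilon+J}\,|\dot\gamma|$. For the converse, fix $p$ and $\kappa<\sqrt{\varepsilon+J(p)}$. By lower semicontinuity, $\sqrt{\varepsilon+J}>\kappa$ on a $W$-ball around $p$. By (A.1), curves from $p$ of small cost stay in this ball. Thus $d_\varepsilon(p,q)\ge\kappa W(p,q)$ whenever $d_\varepsilon(p,q)$ is small. A $d_\varepsilon$-absolutely continuous curve is $W$-absolutely continuous by the Lipschitz bound above, and this inequality shows that its $d_\varepsilon$-speed is at least $\sqrt{\varepsilon+J}\,|\dot\gamma|$ a.e. ∎

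*Proof of Lemma 4.3.* Suppose $J(p)<\infty$. Let $p_t$ be the translate of $p$ by $t\omega$, where $|\omega|=1$, and put $q_t=\Phi p_t$. The mean of $q_t$ moves at unit speed, so $|\dot q_t|\ge1$. By Lemma 4.2,
$$\sqrt{\varepsilon+J(q_t)}\le\sqrt{\varepsilon+J(q_t)}\;|\dot q_t|=\sqrt{\varepsilon+J(p)}\quad\text{for a.e. }t.$$
Lower semicontinuity gives $J(\Phi p)\le J(p)$. The same argument applies to $\Phi^{-1}$, so $J\circ\Phi=J$ on $\mathcal B$.

Along a curve of finite cost, the $W$-speed vanishes almost everywhere on $\{J=\infty\}$. Elsewhere it is the $d_\varepsilon$-speed divided by $\sqrt{\varepsilon+J}>0$. So $\Phi$ preserves the $W$-lengths of such curves, and by Lemma 4.1(d) it preserves $W$. As $\mathcal B$ is $W$-dense, $\Phi$ extends to an isometry of $(\mathcal P_2,W)$.

For $n\ge2$, B5 concludes. For $n=1$, write $\Phi=T\circ\Theta_t$ with $T\in\mathsf E$. Then every $\Theta_{kt}$, $k\in\mathbb Z$, preserves $\mathcal B$ and $J$. If $t\ne0$, the images of a Gaussian converge narrowly to a Dirac mass as $kt\to+\infty$, while their Fisher information stays constant. This contradicts lower semicontinuity, so $t=0$. ∎

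## Appendix B. Dependency table

| Statement | Main dependencies |
|---|---|
| Lemmas 4.1, 4.2 | B1–B4, (4.1) |
| Lemma 4.3 | Lemmas 4.1, 4.2; B2, B5 |
| Theorem 4.4 | (4.1), scaling of $J$ |
| Lemmas 4.5, 4.6 | Lemma 4.1, Theorem 4.4, B4 |
| Proposition 4.7 | Lemmas 4.1–4.3, 4.6; B1, B2 |
| Proposition 4.8 | Lemmas 4.2, 4.5; B2, B4 |
| Theorem 4.9 | Lemma 4.5; Propositions 4.7, 4.8; B6 |
| Lemmas 4.10, 4.11 | Lemmas 4.1, 4.2; B1–B3 |
| Theorem 4.12 | Lemmas 4.1, 4.3, 4.10, 4.11 |
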